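# The Minimax Regret of Online Linear Optimization with Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In online linear optimization with sparsity constraints, a learner plays $k$-sparse vectors from the unit $L_b$-ball of $\mathbb R^d$ and sees each loss vector only on the support of its action. We determine the minimax regret of this problem up to absolute constants, for all $d$, $k$, $b$ and every horizon $T$, and attain it in polynomial time. For every choice of parameters, our upper bound improves that of Wang, Lu and Lin (2019) by a factor of order at least $\sqrt{d\log d\log T}$. We also determine the minimax regret against adaptive adversaries.

**Keywords:** Online learning, semi-bandit feedback, sparsity, minimax regret

## 1. Introduction

Consider a learner who makes linear predictions from $d$ sensors but can afford to read only $k$ of them in each round. The sensors it reads determine both its present prediction and what it learns for the future. The learner must also divide a limited amount of weight among these sensors. Giving a sensor more weight increases its effect on the loss, but reveals nothing more about it.

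Wang et al. (2019) modeled this task as online linear optimization over the vectors $w$ with $\|w\|_0\le k$ and $\|w\|_b\le1$, with loss vectors in $[-1,1]^d$ and semi-bandit feedback. Let $a=b/(b-1)$ be the exponent conjugate to $b$. Their main theorem gives an efficient perturbed-leader algorithm with regret
$$O\Big(\sqrt{k^{1/a}\,d^2\log d\cdot T\log T}\Big).$$
They give no lower bound, and we know of no later improvement for general $b$. This leaves open how the regret really depends on $d$, $k$, $b$ and $T$.

**Our results.** We settle this question up to absolute constants. Put
$$G=k^{1/a},\qquad \rho=d/k,\qquad L=\min\{a,\,1+\ln k\},\qquad \Lambda=L+\ln\rho. \tag{1}$$
We give a polynomial-time algorithm with regret at most
$$13\,G\sqrt{(\rho+\Lambda)T}$$
(Theorem 3). This never exceeds $26\sqrt{k^{1/a}dT}$, and it is optimal whenever $T\ge\rho L^2$ (Theorem 4). For such $T$, the minimax regret is therefore of order $k^{1/2-1/b}\sqrt{dT}$ when $b\ge2$, and of order $\sqrt{(d/k+\log d)T}$ when $b=1$. In the Euclidean case it is $\sqrt{dT}$, whatever the sparsity.

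For shorter horizons, one might expect the answer to be the smaller of this rate and the trivial bound $GT$. This is false when $b$ is close to $1$, where it pays to ignore most coordinates. For all parameters, the minimax regret is of order
$$\Gamma=G\min\big\{T,\ \sqrt{\Lambda T}+H\big\}+\min\big\{T,\sqrt{\rho T}\big\},\qquad H=\frac Ta\ln\Big(1+a\sqrt{\rho/T}\Big), \tag{2}$$
with $H=0$ for $a=\infty$ (Theorem 8).

Finally, against adaptive adversaries the minimax expected regret is of order $G\min\{T,\sqrt{\rho\Lambda T}\}$ (Theorem 9). So for long horizons, the quantities $\rho$ and $\Lambda$ add against an oblivious adversary and multiply against an adaptive one.

**Related works.** The two extreme values of $b$ are close to classical problems. The case $b=\infty$ is essentially a combinatorial semi-bandit problem, whose rate $\sqrt{kdT}$ is known (Audibert et al., 2014; Lattimore et al., 2018). The case $b=1$ is essentially prediction with limited advice, for which Seldin et al. (2014) proved bounds $O(\sqrt{\rho T\log d})$ and $\Omega(\sqrt{\rho T})$. Neither covers $1<b<\infty$, where both the support and the weights of the best action have to be learned. Sparse prediction has also been studied with the square loss (Foster et al., 2016; Cao et al., 2026), and with stochastic rewards and scalar feedback (Wang et al., 2026).

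Bacchiocchi et al. (2026) showed that adaptive adversaries force an extra logarithm in multi-armed bandits, and in $m$-set bandits with scalar feedback. The case $k=1$ of our adaptive lower bound is essentially theirs, and we use their device of switching off a good coordinate once it has been observed often. Real-valued actions require a different analysis of that adversary.

Several of our tools are borrowed. The convex hull of the feasible set is the unit ball of a generalized $k$-support norm (Argyriou et al., 2012; McDonald et al., 2016). Splitting weights into positive and negative parts follows Kivinen and Warmuth (1997). Our rounding uses the threshold sampling of Fearnhead and Clifford (2003), whose optimality for unbiased sparsification was studied by Barnes et al. (2024). A sum of Tsallis and Shannon entropies was used as a regularizer by Zimmert and Seldin (2020), for bandits with delays.

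## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbb 1_{\mathcal C}$ for the indicator of a condition $\mathcal C$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. Fix integers $1\le k\le d$ and $T\ge1$, and exponents $a,b\in[1,\infty]$ with $1/a+1/b=1$. The feasible set is
$$\mathcal K=\{w\in\mathbb R^d:\ \|w\|_0\le k,\ \|w\|_b\le1\}.$$
Let $\|y\|_*=\max_{w\in\mathcal K}\langle w,y\rangle$. By Hölder's inequality, this is the $L_a$-norm of the $k$ entries of $y$ of largest magnitude, and $\|w\|_1\le G$ for all $w\in\mathcal K$.

In round $t$ the learner plays $w_t\in\mathcal K$ and loses $\langle\theta_t,w_t\rangle$, where $\theta_t\in[-1,1]^d$. It observes $\theta_{t,i}$ for $i\in Q_t=\{i:w_{t,i}\ne0\}$. Its *realized regret* is
$$\mathrm{Reg}=\sum_{t=1}^T\langle\theta_t,w_t\rangle-\min_{w\in\mathcal K}\sum_{t=1}^T\langle\theta_t,w\rangle,$$
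and its *regret* is $\mathbb E[\mathrm{Reg}]$. Every learner has $\mathrm{Reg}\le2GT$, and always playing $0$ gives $\mathrm{Reg}\le GT$.

Until Subsection 4.2, the adversary is oblivious: the loss vectors are fixed in advance. We write $R^{\rm obl}$ for the infimum over learners of the worst-case regret. The symbol $\mathbb E_t$ denotes expectation given $\theta_t$ and everything before round $t$.

## 3. Follow the Sparsified Regularized Leaders

The algorithm computes a regularized leader in a convex set and rounds it to a sparse action. To remove signs, we work in dimension $2d$ with the losses $\ell_t=(\theta_t,-\theta_t)$. Define
$$\mathcal V=\{v\in[0,\infty)^{2d}:\ \|v\|_0\le k,\ \|v\|_b\le k^{1/b}\},\qquad \mathcal X=\operatorname{conv}\mathcal V.$$
Every $x\in\mathcal X$ has $\|x\|_1\le k$. The point $\mathbf 1/(2\rho)$ lies in $\mathcal X$, since it is the average of the indicator vectors of the $k$-subsets of $[2d]$. Hence, for $0<\epsilon\le1/(2\rho)$, the set
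$$\mathcal X_\epsilon=(1-2\rho\epsilon)\mathcal X+\epsilon\mathbf 1$$
is contained in $\mathcal X$, and its points have all entries at least $\epsilon$.

The rounding step is given by the next lemma, proved in Subsection 3.1.

**Lemma 1** *Let $x\in\mathcal X$ have positive entries. In time $O(d\log 2d)$ one can compute numbers $p_j\in[\min\{1,x_j\},1]$ and draw a set $S\subseteq[2d]$ and an action $w\in\mathcal K$ such that:*

1. *$\Pr[j\in S]=p_j$, and the vector $v$ with $v_j=x_j\mathbb 1_{j\in S}/p_j$ always lies in $\mathcal V$;*
2. *$w_i\neq0$ whenever $i\in S$ or $i+d\in S$;*
3. *$\mathbb E[w_i\mid S]=k^{-1/b}(v_i-v_{i+d})$ for all $i\in[d]$.*

The lemma separates two kinds of coordinates. Those with $x_j<1$ may go unobserved, and we control the variance of their estimates with the Tsallis entropy. Those with $x_j\ge1$ are always observed but may carry a large weight, and we control them with the Shannon entropy. Thus we use the regularizer
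$$\Psi(x)=-4\alpha\sum_{j=1}^{2d}\sqrt{x_j}+\beta\,\Phi(x),\qquad \Phi(x)=\sum_{j=1}^{2d}\Big(x_j\ln(2\rho x_j)-x_j+\frac1{2\rho}\Big).$$
The quantity $\Lambda$ enters through the following bound, proved in Subsection 3.2.

**Lemma 2** *For every $x\in\mathcal X$, we have $0\le\Phi(x)\le k\Lambda$.*

Algorithm 1 uses the parameters
$$\alpha=\sqrt T,\qquad\beta=\sqrt{T/\Lambda},\qquad\epsilon=9/T.$$
If $T<\max\{18\rho,9\Lambda\}$, it plays $0$ in every round instead.

> **Algorithm 1** Follow the sparsified regularized leader
>
> **for** $t=1$ **to** $T$ **do**
> 1. Compute $x_t=\arg\min_{x\in\mathcal X_\epsilon}F_t(x)$, where $F_t(x)=\big\langle\sum_{t'<t}g_{t'},x\big\rangle+\Psi(x)$.
> 2. Apply Lemma 1 to $x_t$ to obtain $p_t,S_t,v_t,w_t$, and play $w_t$.
> 3. Set $g_{t,j}=\ell_{t,j}\mathbb 1_{j\in S_t}/p_{t,j}$ for $j\in[2d]$.

By part 2 of Lemma 1, step 3 uses only observed losses. We prove the following guarantee in Subsection 3.3.

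**Theorem 3** *For all $d,k,b,T$, the regret of Algorithm 1 is at most $13\,G\sqrt{(\rho+\Lambda)T}$.*

To compare this with the earlier bound, note that $GL\le2k$. Indeed, either $a\le2$, or $G\le\sqrt k$ and $L\le2\sqrt k$. Hence $G(\rho+\Lambda)\le2G\rho+GL\le4d$, and the regret is at most $26\sqrt{k^{1/a}dT}$.

**Remark:** We analyze the exact minimizer in step 1, but any point of $\mathcal X_\epsilon$ within $L_1$-distance $1/T$ of it will do. Rounding such a point gives $p_{t,j}\ge\frac12\min\{1,x_{t,j}\}$ and changes the expected loss by at most $1/T$ per round. After doubling $\alpha$ and $\beta$, the proof below applies with a larger constant.

In the $L_1$-norm, $F_t$ is $O(T^2)$-smooth and $(\beta/k)$-strongly convex on $\mathcal X_\epsilon$, which has diameter at most $2k$. So $N$ Frank–Wolfe steps reduce the optimization error to $O(k^2T^2/N)$ (Jaggi, 2013), and $\mathrm{poly}(k,T)$ steps find such a point. Each step amounts to selecting the $k$ largest entries of a vector. As in Wang et al. (2019), the time per round is thus nearly linear in $d$, although our polynomial factor in $k$ and $T$ is larger.

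The lower bound, proved in Subsection 3.4, is stated in terms of the quantity $\Gamma$ in (2).

**Theorem 4** *For all $d,k,b,T$, we have $R^{\rm obl}=\Omega(\Gamma)$. In particular, $R^{\rm obl}=\Theta\big(G\sqrt{(\rho+\Lambda)T}\big)$ whenever $T\ge\rho L^2$.*

### 3.1. Proof of Lemma 1

The function $\tau\mapsto\sum_j\min\{1,x_j/\tau\}$ falls continuously from $2d$ to $0$, so it equals $k$ at some $\tau>0$. We can find this $\tau$ by sorting $x$. Put $p_j=\min\{1,x_j/\tau\}$. Since $k\le\|x\|_1/\tau\le k/\tau$, we have $\tau\le1$, and so $p_j\ge\min\{1,x_j\}$.

We draw $S$ by systematic sampling (Madow, 1949). Partition $[0,k)$ into half-open intervals of lengths $p_1,\dots,p_{2d}$, and draw $U$ uniformly from $[0,1)$. Let $S$ index the intervals that contain one of $U,U+1,\dots,U+k-1$. Then $|S|=k$ and $\Pr[j\in S]=p_j$.

Let $J=\{j:x_j\ge\tau\}$. The nonzero entries of $v$ are always $(x_j)_{j\in J}$ together with $k-|J|$ copies of $\tau$. If $b=\infty$, all of them are at most $1$, so $v\in\mathcal V$.

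If $b<\infty$, put $y_j=\max\{x_j,\tau\}^{b-1}$. Since $\sum_{j\notin J}x_j=(k-|J|)\tau$, we have
$$\langle y,x\rangle=\sum_{j\in J}x_j^b+(k-|J|)\tau^b=\|v\|_b^b.$$
The $k$ largest entries of $y$ have $L_a$-norm $\|v\|_b^{b-1}$. By Hölder's inequality, $\langle y,u\rangle\le k^{1/b}\|v\|_b^{b-1}$ for all $u\in\mathcal V$, and hence also for $u=x$. Therefore $\|v\|_b\le k^{1/b}$, which proves part 1.

Finally, let $w_i=\pm k^{-1/b}\max\{v_i,v_{i+d}\}$, with a random sign chosen so that part 3 holds. This is possible because $|v_i-v_{i+d}|\le\max\{v_i,v_{i+d}\}$. Part 2 is immediate, and $v\in\mathcal V$ implies $w\in\mathcal K$. ∎

### 3.2. Proof of Lemma 2

Each summand of $\Phi$ is nonnegative and convex, so it suffices to prove the upper bound for $v\in\mathcal V$. We claim that
$$\sum_jv_j\ln v_j\le k\min\{\ln k,\,a-1\}=k(L-1).$$
The bound $k\ln k$ follows from $v_j\le\|v\|_1\le k$. For $1<b<\infty$, the bound $k(a-1)$ follows from $\ln z\le z^{b-1}/(b-1)=(a-1)z^{b-1}$ and $\sum_jv_j^b\le k$. For $b=\infty$ it holds because $v_j\le1$, and for $b=1$ it is vacuous. Consequently
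$$\Phi(v)=\sum_jv_j\ln v_j+\|v\|_1(\ln\rho+\ln2-1)+k\le k(L-1)+k\ln\rho+k=k\Lambda.\qquad∎$$

### 3.3. Proof of Theorem 3

Write $\Psi(x)=\sum_j\psi(x_j)$, so that $\psi''(z)=\alpha z^{-3/2}+\beta/z$. We begin with a version of the usual local-norm bound for regularized leaders that allows losses of either sign.

**Lemma 5** *Let $\alpha\ge0$, $\beta>0$ and $0<\epsilon\le1/(2\rho)$. Let $x_t$ be defined by step 1 from any vectors $g_t$ satisfying $3|g_{t,j}|\le x_{t,j}\psi''(x_{t,j})$ for all $t,j$. Then for every $u\in\mathcal X_\epsilon$,*
$$\sum_t\langle g_t,x_t-u\rangle\le4\alpha\sqrt{2dk}+\beta k\Lambda+\frac32\sum_{t,j}\frac{g_{t,j}^2}{\psi''(x_{t,j})}.$$

**Proof** Let $D_\Psi$ and $D_\psi$ denote Bregman divergences. First-order optimality of $x_t$ gives $F_t(x_{t+1})\ge F_t(x_t)+D_\Psi(x_{t+1},x_t)$, and so
$$F_{t+1}(x_{t+1})-F_t(x_t)\ge\langle g_t,x_{t+1}\rangle+D_\Psi(x_{t+1},x_t).$$
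Summing over $t$ and using $F_{T+1}(x_{T+1})\le F_{T+1}(u)$, we get
$$\sum_t\langle g_t,x_t-u\rangle\le\Psi(u)-\Psi(x_1)+\sum_t\big(\langle g_t,x_t-x_{t+1}\rangle-D_\Psi(x_{t+1},x_t)\big).$$
On $\mathcal X$ we have $\sum_j\sqrt{x_j}\le\sqrt{2dk}$. With Lemma 2, this gives $\Psi(u)-\Psi(x_1)\le4\alpha\sqrt{2dk}+\beta k\Lambda$.

For the last sum, consider one coordinate, with $x=x_{t,j}$, $g=g_{t,j}$ and $c=\psi''(x)$. We have $\psi''\ge c/3$ on $(0,2x]$. The concave function $y\mapsto g(x-y)-D_\psi(y,x)$ therefore has derivative at most $|g|-cx/3\le0$ at $y=2x$. So its supremum over $y>0$ equals its supremum over $(0,2x]$. On that interval it is at most $g(x-y)-c(x-y)^2/6\le3g^2/(2c)$. ∎

We now prove the theorem. If $T<\max\{18\rho,9\Lambda\}$, the regret is at most $GT\le G\sqrt{18(\rho+\Lambda)T}$.

Otherwise $\epsilon\le1/(2\rho)$ and $\beta\ge3$. We check the hypothesis of Lemma 5, and bound its last term using $\mathbb E_t[g_{t,j}^2]\le1/p_{t,j}$.

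- If $x_{t,j}\le1$, then $p_{t,j}\ge x_{t,j}\ge9/\alpha^2$. Hence $3|g_{t,j}|\le3/x_{t,j}\le\alpha/\sqrt{x_{t,j}}$, and $\mathbb E_t[g_{t,j}^2]/\psi''(x_{t,j})\le\sqrt{x_{t,j}}/\alpha$.
- If $x_{t,j}>1$, then $p_{t,j}=1$. Hence $3|g_{t,j}|\le\beta$, and $\mathbb E_t[g_{t,j}^2]/\psi''(x_{t,j})\le x_{t,j}/\beta$.

In each round, the sum of these variance bounds over $j$ is at most $\sqrt{2dk}/\alpha+k/\beta$.

Let $w_*$ be a best action in hindsight, with positive and negative parts $w_*^+$ and $w_*^-$. Put $u_*=k^{1/b}(w_*^+,w_*^-)\in\mathcal V$ and $u=(1-2\rho\epsilon)u_*+\epsilon\mathbf 1\in\mathcal X_\epsilon$. Since $\langle\ell_t,\mathbf 1\rangle=0$ and $|\langle\ell_t,u_*\rangle|\le k$,
$$\langle\ell_t,u\rangle\le k^{1/b}\langle\theta_t,w_*\rangle+2\epsilon d. \tag{3}$$
By Lemma 1, $\mathbb E_t[g_t]=\ell_t$ and $k^{1/b}\,\mathbb E_t\langle\theta_t,w_t\rangle=\langle\ell_t,x_t\rangle$. The vector $u$ is deterministic, so Lemma 5 yields
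$$\begin{aligned}
k^{1/b}\,\mathbb E[\mathrm{Reg}]&\le2\epsilon dT+4\alpha\sqrt{2dk}+\beta k\Lambda+\frac{3T}2\Big(\frac{\sqrt{2dk}}\alpha+\frac k\beta\Big)\\
&=k\Big(18\rho+\tfrac{11}2\sqrt{2\rho T}+\tfrac52\sqrt{\Lambda T}\Big).
\end{aligned}$$
Here $18\rho\le3\sqrt{2\rho T}$, because $T\ge18\rho$. By the Cauchy–Schwarz inequality, the right side is at most $13k\sqrt{(\rho+\Lambda)T}$. Dividing by $k^{1/b}$ finishes the proof. ∎

### 3.4. Proof of Theorem 4

We describe the adversary by its rewards $r_t=-\theta_t$, so that
$$\mathrm{Reg}=\Big\|\sum_tr_t\Big\|_*-\sum_t\langle r_t,w_t\rangle.$$
The rewards will be random. By conditioning on the learner's random seed, we may assume that the learner is deterministic.

Let $s=\lceil ke^{-L}\rceil\le k$. Since $ke^{-L}=de^{-\Lambda}\ge1/e$ and $L\le a$, we have
$$s\le de^{1-\Lambda},\qquad s^{1/a}\ge G/e. \tag{4}$$
Our first bound holds even under full information.

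**Lemma 6** $R^{\rm obl}=\Omega\big(G\min\{T,\sqrt{\Lambda T}\}\big)$.

**Proof** Let all rewards be independent uniform signs, so that the learner's expected reward is zero. Put $q=\min\{T,\lceil\Lambda/3\rceil\}$, and partition the rounds into $q$ groups, each of size at least $T/(2q)$.

A sum $Y$ of $n$ uniform signs has $\mathbb E Y^4\le3n^2$. By the Paley–Zygmund inequality and symmetry, $\Pr[Y\ge\sqrt n/2]\ge3/32>e^{-3}$. Applying this to every group shows that each coordinate has total reward at least $\sqrt{qT/8}$ with probability at least $e^{-3q}\ge e^{-\Lambda-3}$.

Now take $s$ disjoint blocks of $\lfloor d/s\rfloor\ge e^{\Lambda-1}/2$ coordinates each. Each block contains such a coordinate with probability at least $1-\exp(-e^{-4}/2)$. In every block that does, put weight $s^{-1/b}$ on one of them. This action lies in $\mathcal K$ and has expected reward $\Omega(s^{1/a}\sqrt{qT})$. The lemma follows from (4). ∎

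The other terms of $\Gamma$ come from hiding good coordinates. We use the change-of-measure argument of Auer et al. (2002) in the following form.

**Lemma 7** *Let $\rho\ge2$, $m\in[k]$ and $\mu,\Delta\in[0,1/4]$. Let $P$ be a uniformly random $m$-subset of $[d]$. Given $P$, let the rewards $r_{t,i}$ be independent signs with means $\mu+\Delta\mathbb 1_{i\in P}$. Then*
$$f:=\frac1{mT}\sum_t\mathbb E|Q_t\cap P|\le\frac2\rho+2\Delta\sqrt{T/\rho}.$$

**Proof** Let $N_i$ be the number of rounds with $i\in Q_t$. Generate $P$ as $P'\cup\{i\}$, where $P'$ is a uniform $(m-1)$-subset and $i$ is uniform outside $P'$. Then $fT=\mathbb E[N_i]$.

Fix $P'$, and let a subscript on $\mathbb E$ indicate the planted set. The KL divergence from a sign of mean $\mu$ to one of mean $\mu+\Delta$ is at most $\Delta^2/(1-(\mu+\Delta)^2)\le2\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_{P'\cup\{i\}}[N_i]\le\mathbb E_{P'}[N_i]+T\Delta\sqrt{\mathbb E_{P'}[N_i]}.$$
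The average of $\mathbb E_{P'}[N_i]$ over $i\notin P'$ is at most $kT/(d-m+1)\le2T/\rho$. Jensen's inequality completes the proof. ∎

If $\rho<20$, then $H\le\sqrt{\rho T}\le\sqrt{20\Lambda T}$, and Lemma 6 already gives $R^{\rm obl}=\Omega(\Gamma)$. So assume $\rho\ge20$.

First apply Lemma 7 with $m=1$, $\mu=0$ and $\Delta=\frac14\min\{1,\sqrt{\rho/T}\}$, which gives $f\le0.6$. Since $|w_{t,i}|\le1$, the learner's expected reward is at most $f\Delta T$, while the planted coordinate earns $\Delta T$. Hence
$$R^{\rm obl}\ge\tfrac1{10}\min\{T,\sqrt{\rho T}\}. \tag{5}$$

It remains to obtain the term $H$, for $a<\infty$. We plant $m=k$ coordinates. If the other coordinates had mean zero, a learner who found only a few planted ones could earn almost as much as the best action, by concentrating its weight on them. To prevent this, we give every coordinate a positive mean. Put
$$z=\min\{a\sqrt{\rho/T},\ \sqrt\rho\},\qquad y=\frac14\min\Big\{1,\frac{\ln(1+z)}a\Big\},\qquad\mu=\frac14,\qquad\Delta=\frac{e^y-1}4\le\frac y2.$$
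Using $\ln(1+z)\le z/\sqrt{1+z}$ and $\rho\ge20$, we have
$$2\Delta\sqrt{T/\rho}\le\frac{\ln(1+z)}{4z}\le\frac1{4\sqrt{1+z}},\qquad\frac2\rho\le\frac1{4\sqrt{1+\sqrt\rho}}\le\frac1{4\sqrt{1+z}}.$$
Lemma 7 therefore gives $f\le\frac12(1+z)^{-1/2}\le\frac12e^{-ay}$, and so $(e^{ay}-1)f\le ay/2$.

The means are $e^y/4$ on $P$ and $1/4$ elsewhere. By Hölder's inequality, the learner's expected reward in round $t$, given $P$ and the past, is at most
$$\tfrac14\big(k+(e^{ay}-1)|Q_t\cap P|\big)^{1/a}.$$
By concavity, its total expected reward is at most
$$\frac{GT}4\big(1+(e^{ay}-1)f\big)^{1/a}\le\frac{GT}4e^{y/2}.$$
The action with weight $k^{-1/b}$ on each coordinate of $P$ earns $GTe^y/4$ in expectation. Therefore
$$R^{\rm obl}\ge\frac{GTy}8=\frac G{32}\min\Big\{T,\ \frac Ta\ln(1+z)\Big\}. \tag{6}$$
Since $1+a\sqrt{\rho/T}\le(1+z)(1+a/\sqrt T)$, we have $H\le\frac Ta\ln(1+z)+\sqrt T$. Lemma 6, (5) and (6) together now give $R^{\rm obl}=\Omega(\Gamma)$.

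For the last assertion of the theorem, let $\rho\ge1$ be arbitrary and $T\ge\rho L^2$. Then $T\ge\max\{\rho,\Lambda\}$, so $\Gamma=\Theta(G\sqrt{\Lambda T}+GH+\sqrt{\rho T})$. If $L=a$, then $a\sqrt{\rho/T}\le1$ and $H\ge(\ln2)\sqrt{\rho T}$. If $L<a$, then $G\le e$. In both cases $\Gamma$ matches the bound of Theorem 3 up to a constant. ∎

## 4. Extensions

We now adapt the algorithm to two further situations: horizons too short for Theorem 3 to be optimal, and adversaries that react to the learner.

### 4.1. Short horizons

**Theorem 8** *For all $d,k,b,T$, we have $R^{\rm obl}=\Theta(\Gamma)$. The upper bound is attained by a polynomial-time learner that runs at most two copies of Algorithm 1.*

This can beat both Theorem 3 and the trivial bound by an unbounded factor. For example, if $d=k^2$, $T=k$ and $a=\sqrt{\ln k}$, those two bounds are of order $GT$, whereas $\Gamma$ is of order $GT(\ln a)/a$.

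The idea is that keeping a random fraction $\phi$ of the coordinates shrinks the $L_a$-norm of a well-spread vector only by a factor of about $\phi^{1/a}$. A second learner, which looks for the single best coordinate, handles vectors that are not well spread.

**Proof** By Theorem 4, only the upper bound is needed. If $\sqrt{\Lambda T}+H\ge T$, we play $0$. Otherwise we must achieve regret
$$O\big(G\sqrt{\Lambda T}+GH+\min\{T,\sqrt{\rho T}\}\big). \tag{7}$$
Put $z=a\sqrt{\rho/T}$. If $G=1$ or $z\le1$, then Algorithm 1 achieves (7), by Theorem 3 and the bound $\mathrm{Reg}\le2GT$. So assume $k\ge2$, $a<\infty$ and $z>1$. In particular $H\ge(T/a)\ln2$.

Let $k'=\lfloor k/2\rfloor\ge k/3$ and $\phi=z^{-2}$. Before the game, include each coordinate in a set $I_0$ independently with probability $\phi$, and let $I=I_0\cup[k']$. We run two copies of Algorithm 1:

- copy $A$ uses the coordinates in $I$, sparsity $k'$ and norm exponent $b$;
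- copy $B$ uses all coordinates, sparsity $k'$ and norm exponent $1$.

We combine them by exponential weights. For two experts with losses in $[-G,G]$, this produces mixing weights $\lambda_t\in[0,1]$ with regret at most $2G\sqrt T$ on every sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). We play
$$w_t=\lambda_t'w_t^A+(1-\lambda_t')w_t^B\in\mathcal K,$$
where $\lambda_t'\in(0,1)$ is within $1/T$ of $\lambda_t$ and is chosen so that no coordinate in either support vanishes. Each coordinate rules out at most one value of $\lambda_t'$.

We thus observe the losses of both copies, and can give each its own feedback. Our total loss exceeds that of the better copy by at most $2G\sqrt T+2G$.

Next we bound the regret of each copy in its own problem. We have $\mathbb E|I|/k'\le1+3\phi\rho=1+3T/a^2$. Hence the bound of Theorem 3 for $A$, averaged over $I$, is $O(G\sqrt{LT}+GT/a)$. The regret of $B$ is
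$$O\big(\min\{T,\sqrt{\rho T}\}+\sqrt{(1+\ln k)T}\big).$$
Since $1+\ln k\le a(1+\frac{\ln k}a)\le aG$, we have $1+\ln k\le LG$. So both bounds are within (7).

It remains to compare the benchmarks of the two copies with the true one. Let $\vartheta=\sum_t\theta_t$, which we may assume is nonzero, and let $J$ index its $k'$ entries of largest magnitude. Put
$$y_i=|\vartheta_i|^a,\qquad Y=\sum_{i\in J}y_i\ge\tfrac13\|\vartheta\|_*^a,\qquad X=\sum_{i\in J\cap I_0}y_i,\qquad M=\max_iy_i.$$
The best fixed action for $A$ has loss at most $-X^{1/a}$, and that for $B$ has loss $-M^{1/a}$. Conditioning on $I_0$, we see that our regret is at most a term of order (7) plus
$$\|\vartheta\|_*-\mathbb E\big[\max\{X,M\}^{1/a}\big]. \tag{8}$$
Let $X_{-i}=X-y_i\mathbb 1_{i\in I_0}$, which is independent of the event $i\in I_0$. Summing over $i\in J$ with $y_i>0$, we obtain
$$1\ge\mathbb E\sum_i\frac{y_i\mathbb 1_{i\in I_0}}{y_i+X_{-i}}=\sum_i\phi\,y_i\,\mathbb E\frac1{y_i+X_{-i}}\ge\phi\,Y\,\mathbb E\frac1{M+X}.$$
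Jensen's inequality for the convex function $u\mapsto u^{-1/a}$ gives $\mathbb E[(M+X)^{1/a}]\ge(\phi Y)^{1/a}$. It follows that
$$\mathbb E\big[\max\{X,M\}^{1/a}\big]\ge(\phi/6)^{1/a}\|\vartheta\|_*\ge\Big(1-\frac{\ln(6z^2)}a\Big)\|\vartheta\|_*.$$
Since $\|\vartheta\|_*\le GT$ and $6z^2\le(1+z)^3$, the quantity (8) is at most $3GH$. ∎

### 4.2. Adaptive adversaries

Suppose now that $\theta_t$ may depend on $w_1,\dots,w_{t-1}$ and on the adversary's own randomness. The best action in hindsight is then random. Let $R^{\rm ada}\ge R^{\rm obl}$ be the minimax value of $\mathbb E[\mathrm{Reg}]$ in this setting.

We modify Algorithm 1 by biasing its estimates, as in the Exp3.P algorithm of Auer et al. (2002). For a parameter $\lambda\ge\Lambda$, we use
$$\epsilon=\sqrt{\frac\lambda{\rho T}},\qquad\alpha=0,\qquad\beta=\frac6\epsilon,\qquad g_{t,j}=\frac{\ell_{t,j}\mathbb 1_{j\in S_t}-\epsilon}{p_{t,j}}.$$
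If $T<4\rho\lambda$, we play $0$ instead. The following theorem is proved in Appendix A.

**Theorem 9** *For all $d,k,b,T$, we have $R^{\rm ada}=\Theta\big(G\min\{T,\sqrt{\rho\Lambda T}\}\big)$. Moreover, for $\delta\in(0,1)$ and $\lambda=\Lambda+\ln(3/\delta)$, the modified algorithm satisfies $\mathrm{Reg}\le40\,G\sqrt{\rho\lambda T}$ with probability at least $1-\delta$.*

## Appendix A. Proof of Theorem 9

Both halves of the proof use one consequence of Lemma 2. For $u\in\mathcal X$, $Z\in\mathbb R^{2d}$ and $\xi\ge0$,
$$\langle u,Z\rangle\le k(\Lambda+\xi-1)+\frac1{2\rho}\sum_je^{Z_j-\xi}. \tag{9}$$
To see this, sum the Fenchel–Young inequalities
$$u_j(Z_j-\xi)\le u_j\ln(2\rho u_j)-u_j+\frac{e^{Z_j-\xi}}{2\rho},$$
and use $\Phi(u)\le k\Lambda$ and $\|u\|_1\le k$.

### A.1. The upper bound

We show that for every $\lambda\ge\Lambda$ and $\xi>0$, with probability at least $1-3e^{-\xi}$,
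$$\mathrm{Reg}\le20\,G\sqrt{\rho\lambda T}\,(1+\xi/\lambda). \tag{10}$$
Taking $\xi=\ln(3/\delta)$ gives the high-probability statement. Taking $\lambda=\Lambda$ and integrating over $\xi$ gives regret $O(G\sqrt{\rho\Lambda T})$, and the regret is always at most $2GT$.

If $T<4\rho\lambda$, then (10) is trivial. Otherwise $\epsilon\le1/(2\rho)$. Since $p_{t,j}\ge\epsilon$, we have $|g_{t,j}|\le2/\epsilon=\beta/3$, so Lemma 5 applies. Also,
$$\sum_j\frac{x_{t,j}}{p_{t,j}}\le\sum_j\max\{1,x_{t,j}\}\le3d,\qquad\text{and hence}\qquad\langle\ell_t,v_t\rangle\le\langle g_t,x_t\rangle+3\epsilon d.$$
Let $u\in\mathcal X_\epsilon$ be as in (3), and define
$$D_t=k^{1/b}\langle\theta_t,w_t\rangle-\langle\ell_t,v_t\rangle,\qquad V_t=\frac\epsilon4\sum_jx_{t,j}g_{t,j}^2,\qquad Z=\epsilon\sum_t(g_t-\ell_t).$$
Lemma 5 and (3) hold for every realization, and they give
$$k^{1/b}\,\mathrm{Reg}\le5\epsilon dT+\frac{6k\Lambda}\epsilon+\sum_tD_t+\sum_tV_t+\frac{\langle u,Z\rangle}\epsilon.$$
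We bound the three random terms, each with failure probability at most $e^{-\xi}$.

First, the $D_t$ are martingale differences with $|D_t|\le2k$. Azuma's inequality gives $\sum_tD_t\le2k\sqrt{2T\xi}$.

Second, $0\le V_t\le\frac12\sum_jx_{t,j}|g_{t,j}|\le\frac12(k+3\epsilon d)\le2k$. Since $\mathbb E_t[g_{t,j}^2]\le4/p_{t,j}$, we also have $\mathbb E_t[V_t]\le3\epsilon d$. The inequality $e^z\le1+2z$ on $[0,1]$ gives $\mathbb E_t[e^{V_t/(2k)}]\le e^{3\epsilon d/k}$. By Markov's inequality, $\sum_tV_t\le6\epsilon dT+2k\xi$.

Third, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives
$$\mathbb E_t\exp\big(\epsilon\ell_{t,j}\mathbb 1_{j\in S_t}/p_{t,j}\big)\le\exp\big(\epsilon\ell_{t,j}+\epsilon^2/p_{t,j}\big),$$
so $\mathbb E[e^{Z_j}]\le1$ for every $j$. By Markov's inequality, $\sum_je^{Z_j-\xi}\le2d$. On this event, (9) gives $\langle u,Z\rangle\le k(\Lambda+\xi)$ simultaneously for all $u\in\mathcal X$.

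Altogether,
$$k^{1/b}\,\mathrm{Reg}\le11\epsilon dT+\frac{k(7\Lambda+\xi)}\epsilon+2k\xi+2k\sqrt{2T\xi}.$$
Now use $\epsilon dT=k\lambda/\epsilon=k\sqrt{\rho\lambda T}$, together with $2\le1/\epsilon$ and $2\sqrt{2T\xi}\le\sqrt{2\lambda T}(1+\xi/\lambda)$. This proves (10).

### A.2. The lower bound

Let $\Lambda_0$ be a sufficiently large absolute constant. If $\Lambda\le\Lambda_0$, then $\rho\le e^{\Lambda_0}$ and Lemma 6 suffices. So assume $\Lambda>\Lambda_0$, and put
$$h=e^{\Lambda/20},\qquad\pi=h^2e^{-\Lambda}\le\tfrac12,\qquad n=\lceil2T/\rho\rceil,\qquad\Delta=\min\Big\{\frac12,\sqrt{\frac\Lambda{40n}}\Big\}.$$
Then $e^{2n\Delta^2}\le h$. Since $n\le\max\{1,4T/\rho\}$, we also have $\Delta T=\Omega(\min\{T,\sqrt{\rho\Lambda T}\})$. It therefore suffices to show that $R^{\rm ada}=\Omega(G\Delta T)$.

**The adversary.** Draw independent bits $\sigma_1,\dots,\sigma_d$ with mean $\pi$. Following Bacchiocchi et al. (2026), we switch a coordinate off after $n$ observations. Call $i$ *live* in round $t$ if it was observed fewer than $n$ times before that round. A live coordinate receives as its reward a fresh sign with mean $\Delta\sigma_i$. Every other coordinate receives $0$.

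As before, we may assume that the learner is deterministic. We can then generate the game by drawing in advance, for each $i$, signs $X_{i,1},\dots,X_{i,n}$ with mean $\Delta\sigma_i$, independently given $\sigma$. The $j$th observation of coordinate $i$ is $X_{i,j}$ for $j\le n$, and unobserved rewards are drawn separately. All the learner's actions are then functions of the array $X$.

Given $X$, the bits $\sigma_i$ are independent, with means
$$q_i=\frac{\pi\zeta_i}{1-\pi+\pi\zeta_i},\qquad\zeta_i=\prod_{j=1}^n(1+\Delta X_{i,j}).$$
Let $\mathbb E_0$ denote expectation under uniform signs. The $i$th row of $X$ has density $1-\pi+\pi\zeta_i$ with respect to that law. Moreover, $\mathbb E_0[\zeta_i^2]=(1+\Delta^2)^n\le h$ and $\mathbb E_0[1/\zeta_i]=(1-\Delta^2)^{-n}\le h$. It follows that
$$\mathbb E[q_i^2]\le2\pi^2h,\qquad\mathbb E[1/q_i]=1+\frac{1-\pi}\pi\,\mathbb E[1/\zeta_i]\le\frac h\pi. \tag{11}$$

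**The learner's reward.** The expected reward in round $t$ is at most
$$\Delta\,\mathbb E\sum_i|w_{t,i}|\sigma_i=\Delta\,\mathbb E\sum_i|w_{t,i}|q_i\le\Delta\,\mathbb E\|q\|_*.$$
Let $W$ be the number of $i$ with $q_i>1/20$. Then $\|q\|_*\le G/20+W^{1/a}$, where we read $0^0$ as $0$. By (11) and Markov's inequality,
$$\mathbb E[W]\le800\,d\pi^2h=800\,e^{-3\Lambda/4}\,ke^{-L}\le e^{-\Lambda/2}\,ke^{-L}.$$
If $L=a$, Jensen's inequality and $\Lambda\ge a$ give $\mathbb E[W^{1/a}]\le e^{-3/2}G$. Otherwise $ke^{-L}=1/e$, and $\mathbb E[W^{1/a}]\le\mathbb E[W]\le e^{-3/2}G$. In both cases the learner's total expected reward is at most
$$\big(\tfrac1{20}+e^{-3/2}\big)G\Delta T\le0.28\,G\Delta T.$$

**The best action's reward.** Let $A$ be the set of coordinates observed fewer than $n$ times in the whole game. It is a function of $X$, and $|A|\ge d-kT/n\ge d/2$.

By (11), with probability at least $0.95$ we have $\sum_i1/q_i\le20dh/\pi$. On this event, the Cauchy–Schwarz inequality and (4) give
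$$\nu:=\sum_{i\in A}q_i\ge\frac{d\pi}{80h}=\frac{h\,de^{-\Lambda}}{80}\ge\frac{hs}{80e}\ge80s.$$
Given $X$, the size of $U=\{i\in A:\sigma_i=1\}$ has mean $\nu$ and variance at most $\nu$. On the same event, Chebyshev's inequality gives $\Pr[|U|<\nu/2\mid X]\le4/\nu\le0.05$. Hence $|U|\ge s$ with probability at least $0.9$.

Write $\sum_tr_t=\bar r+N$, where $\bar r_i$ is $\Delta\sigma_i$ times the number of rounds in which $i$ is live. Then $\bar r_i=\Delta T$ for $i\in U$, so by (4),
$$\mathbb E\|\bar r\|_*\ge0.9\,s^{1/a}\Delta T\ge0.33\,G\Delta T.$$

Each $N_i$ is a sum of $T$ martingale differences, each with conditional range of length at most $2$. Put $Z=\sqrt{\Lambda/T}\,(N,-N)$. Hoeffding's lemma gives $\mathbb E[e^{Z_j-\Lambda/2}]\le1$. Applying (9) with $\xi=\Lambda/2$, we get
$$k^{1/b}\sqrt{\Lambda/T}\;\mathbb E\|N\|_*\le\mathbb E\max_{u\in\mathcal X}\langle u,Z\rangle\le\tfrac32k\Lambda.$$
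Also $\|N\|_*\le2GT$. Therefore, by Lemma 6,
$$\mathbb E\|N\|_*\le2G\min\{T,\sqrt{\Lambda T}\}\le C\,R^{\rm ada}$$
for an absolute constant $C$.

Combining these estimates, every learner has regret at least $0.05\,G\Delta T-C\,R^{\rm ada}$ against this adversary. Hence $(1+C)R^{\rm ada}\ge0.05\,G\Delta T$, as required. ∎
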